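\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\viol}{\mathrm{viol}}

\title{Computational lower bounds for selling at the ultimate maximum
in regime-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the recursive algorithm of Liu and Privault for the problem
$\inf_\tau\E[\sup_{s\le T}Y_s/Y_\tau]$ can be improved, when $Y$ is a geometric
Brownian motion with $m$ Markovian regimes, the coefficients are bounded, the
drifts have mixed signs, and $m$ is part of the input. The value can be computed
with relative error $\varepsilon$ in time polynomial in the size of the model,
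$T$ and $1/\varepsilon$. We prove that computing it to a prescribed number of
digits is \#P-hard, and that under the Strong Exponential Time Hypothesis the
dependence on $\varepsilon$ cannot be lowered to $\varepsilon^{-1/8}$. Deciding
whether to sell at once is PP-hard, and it is NP-hard to tell whether a boundary
function is at most $2$ or infinite. Unconditionally, with $12n+19$ regimes a
section of the stopping set can have $2^n$ connected components. Our examples have
horizon $O(m)$, and they use drifts and volatilities that may be exponentially
small in $m$.
\end{abstract}

\section{Introduction}

The optimal prediction of the maximum of Brownian motion goes back to Graversen,
Peskir and Shiryaev \cite{GPS}. For a geometric Brownian motion $Y$, du Toit and
Peskir \cite{dTP} solved the selling problem
\begin{equation}\label{problem}
\inf_{0\le\tau\le T}\E\Big[\sup_{0\le s\le T}\frac{Y_s}{Y_\tau}\Big],
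\end{equation}
see also \cite{SXZ} for the reciprocal ratio. Depending on the drift, one sells at
once, at maturity, or when the drawdown reaches a curve given by a Volterra
equation.

Liu and Privault \cite{LP1} studied \eqref{problem} in the model
\begin{equation}\label{model}
dY_s=\mu(\beta_s)Y_s\,ds+\sigma(\beta_s)Y_s\,dB_s,\qquad Y_0=1.
\end{equation}
Here $\beta$ is a Markov chain with $m$ states and generator $Q=[q_{i,j}]$,
independent of the Brownian motion $B$, and $\sigma>0$. Stopping times refer to the
filtration $(\F_s)$ generated by $B$ and $\beta$. In \cite{LP2} they proved the
convergence of a backward induction whose cost is linear in the number of time
steps, and used it to compute boundary functions when the drifts have mixed signs.
They also reported numerical instabilities in deciding where the value equals the
payoff. The cost of reaching a given accuracy is not estimated there.

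We recall the quantities involved. Let $\hat Y_s:=\max_{u\le s}Y_u$, and write
$\E_j$ for the expectation given $\beta_0=j$. For $t\in[0,T]$ and $a\ge1$, the
payoff and the value are
\[
G(t,a,j):=\E_j[a\vee\hat Y_{T-t}],\qquad
V(t,a,j):=\inf_{0\le\tau\le T-t}\E_j\Big[\frac{a\vee\hat Y_{T-t}}{Y_\tau}\Big],
\]
so that \eqref{problem} equals $V(0,1,j)$. The stopping set and the boundary
functions are
\[
D:=\{(t,a,j):V(t,a,j)=G(t,a,j)\},\qquad
b_D(t,j):=\inf\{a\ge1:(t,a,j)\in D\},
\]
with $\inf\emptyset=\infty$.

In this paper we prove lower bounds that apply to every algorithm for $V$, $D$ or
$b_D$, when the number of regimes is part of the input. For bounded coefficients, a
lattice version of the recursion of \cite{LP2} computes $V$ at a cost polynomial in
the size of the model, $T$ and $1/\varepsilon$. Under the Strong Exponential Time
Hypothesis, this is optimal in $\varepsilon$ up to the value of the exponent. The
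boundary functions are harder: unless $\mathrm P=\mathrm{NP}$, no polynomial
algorithm can even decide whether $b_D(0,j)$ is finite. All the lower bounds come
from one construction, which writes the solutions of a Boolean formula into a
section of $D$, using regimes of very small drift and volatility.

Hardness results are known for other stochastic problems. Chalasani, Jha and Saias
\cite{CJS} proved \#P-hardness for general path-dependent options in the binomial
model. Halman et al.\ \cite{Hal} obtained \#P-hardness together with a fully
polynomial approximation scheme in inventory control, and Teng and Yang \cite{TY}
proved \#P-hardness for stopping with random arrival order. For Markov decision
processes we refer to \cite{Bal} in discrete time and to \cite{MSS} in continuous
time. In \eqref{problem} the payoff is fixed, the only decision is when to stop, and
all regimes are listed explicitly. We know of no earlier complexity lower bound for
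this problem.

Our construction simulates a network of positive parts with nonnegative weights, of
the type called input convex in \cite{AXK}. Doubling the number of oscillations at
each layer is an idea of Telgarsky \cite{Tel} and Yarotsky \cite{Yar}, and the
digits of a real input are used to encode formulas in \cite{FGHS}. Those networks
subtract intermediate results, which a stopping problem cannot do, as transition
rates are nonnegative. We get around this by working with parabolic arcs, for which
the subtractions we need amount to leaving terms out of a sum.

\section{Main results}

We call the model \eqref{model} \emph{bounded} if all $\mu(j)$, $\sigma(j)$ and
$q_{i,j}$ are rational numbers of absolute value at most $3$, and $T$ is a positive
integer. Its \emph{size} $\ell$ is $T$ plus the total binary length of the
coefficients. Algorithms are deterministic, and time is counted in bit operations.
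See \cite{AB} for the classes NP, PP and \#P. The Strong Exponential Time Hypothesis
(SETH) \cite{IP} states that there is no $c<1$ such that, for every $k$, the
satisfiability of $k$-CNF formulas in $n$ variables can be decided in time
$O(2^{cn})$.

The first theorem, proved in Section~\ref{s3}, concerns the stopping set.

\begin{theorem}\label{set}
$(i)$ For every $n\ge1$ there is a bounded model with $12n+19$ regimes and $T=O(n)$,
and a regime $j$, such that $\{a\ge1:(0,a,j)\in D\}$ has at least $2^n$ connected
components.

\noindent
$(ii)$ Given a bounded model and a regime $j$, it is NP-hard to distinguish the
case $b_D(0,j)\le2$ from the case $b_D(0,j)=\infty$.
\end{theorem}

Part $(i)$ contradicts Proposition~3.2 of \cite{LP1}, recalled in \cite{LP2},
according to which these sections are half-lines for arbitrary drifts. The proof
given there passes from a bound on the right derivative of $V-G$ at a point of $D$
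to a right neighborhood contained in $D$, and this step is not valid. The
convergence theorems of \cite{LP2} do not depend on that proposition.

The second theorem, proved in Section~\ref{s4}, concerns the original problem
\eqref{problem}, in which $t=0$ and $a=1$. Errors may be taken to be absolute or
relative.

\begin{theorem}\label{value}
Let the input consist of a bounded model and a regime $j$.

\noindent
$(i)$ Computing $V(0,1,j)$ with error at most $2^{-L}$, with $L$ given in unary, is
\#P-hard.

\noindent
$(ii)$ Under SETH, no algorithm computes $V(0,1,j)$ with error at most $\varepsilon$
in time $\ell^{O(1)}\varepsilon^{-1/8}$.

\noindent
$(iii)$ Deciding whether $V(0,1,j)=G(0,1,j)$ is PP-hard, hence both NP-hard and
coNP-hard.
\end{theorem}

Thus, under SETH, no scheme has an error that decays like the eighth power of the
inverse of its work, with a constant polynomial in $\ell$. On the other hand, some
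power can be achieved. This is shown in Section~\ref{s5} by a routine Markov chain
approximation, cf.\ \cite{KD}, of the recursion of \cite{LP2}.

\begin{theorem}\label{upper}
Given a bounded model, a regime $j$ and a rational $a\ge1$, the value $V(0,a,j)$ can
be computed with relative error $\varepsilon$ in time polynomial in $\ell$,
$1/\varepsilon$ and the binary length of $a$.
\end{theorem}

The models used for Theorems~\ref{set} and \ref{value} have drifts of both signs, an
acyclic chain, and $T=O(m)$, and the accuracy required satisfies
$\log(1/\varepsilon)=O(m)$. Their volatilities are positive but not bounded away
from zero. We prove no lower bound for fixed $m$ or for volatilities bounded below,
and we do not claim that the exponent $1/8$ is sharp.

\section{Proof of Theorem~\ref{set}}\label{s3}

Let $W:=G-V\ge0$ be the gain from waiting. Given $(t,a)$, we write
\[
r:=T-t,\qquad R:=a\vee\hat Y_r,\qquad X_s:=\frac{a\vee\hat Y_s}{Y_s},\qquad
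I_s:=\one_{\{R=a\vee\hat Y_s\}},
\]
so that $\E[R/Y_s\mid\F_s]=G(t+s,X_s,\beta_s)$. We need four lemmas. The first is a
pathwise form of the generator identity in Lemma~4.3 of \cite{LP1}.

\begin{lemma}\label{identity}
For every stopping time $\tau\le r$,
\[
\E_j\Big[R-\frac R{Y_\tau}\Big]
=\E_j\int_0^\tau\big(\mu(\beta_s)-\sigma^2(\beta_s)I_s\big)\frac R{Y_s}\,ds .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_s$ be generated by $\F_s$ and the whole path of $\beta$, and let
$\Pi_s:=\E[R\mid\mathcal G_s]$. Given $\beta$, the maximum of $Y$ on $[0,r]$ is
almost surely attained at a single time and differs from $a$. The Malliavin
derivative of $R$ at time $s$ is therefore $\sigma(\beta_s)R(1-I_s)$, and the
Clark--Ocone formula \cite{Nua} gives
$d\Pi_s=\sigma(\beta_s)\E[R(1-I_s)\mid\mathcal G_s]\,dB_s$. Since
$d(1/Y_s)=Y_s^{-1}((\sigma^2-\mu)(\beta_s)\,ds-\sigma(\beta_s)\,dB_s)$, the process
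$\Pi_s/Y_s$ has drift
$\E[(\sigma^2(\beta_s)I_s-\mu(\beta_s))R/Y_s\mid\mathcal G_s]$. The suprema of $Y$
and $1/Y$ on $[0,r]$ have moments of all orders, so optional stopping applies.
\end{proof}

In particular, $W=0$ in an absorbing regime with $\mu\le0$, and it is optimal to
wait as long as $\beta$ stays in a regime with $\mu\ge\sigma^2$.

\begin{lemma}\label{local}
Let $q_{j,j}=-1$, let $\chi$ be the first jump time of $\beta$, and put
\[
f_j(t,x):=\mu(j)G(t,x,j)+\sum_{i\ne j}q_{j,i}W(t,x,i).
\]
$(i)$ We have
\[
\E_j\int_0^{\chi\wedge r}\!\big(f_j(t+s,X_s)-\sigma^2(j)G(t+s,X_s,j)\big)ds
\le W(t,a,j)\le\E_j\int_0^{\chi\wedge r}\!f_j^+(t+s,X_s)\,ds .
\]
$(ii)$ Let $|\mu(j)|,\sigma(j)\le\rho\le1$ and $c>0$. If $f_j\le-c$ and
$W(\cdot,\cdot,j)\le c/5$ on the box
$\{(t,x):0\le t\le1,\ x\ge1,\ |\log(x/a)|\le2\rho\}$, then $W(0,a,j)=0$.
\end{lemma}

\begin{proof}
Let $U\le r$ be a stopping time. We apply the dynamic programming principle
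\cite{PS} at $U\wedge\chi$, together with Lemma~\ref{identity}, and replace the jump
at $\chi$ by its compensator. With $\tau':=\tau\wedge U\wedge\chi$, this yields
\begin{equation}\label{dpp}
W(t,a,j)=\sup_\tau\E_j\Big[\int_0^{\tau'}\!\Big(f_j(t+s,X_s)-\sigma^2(j)\frac{I_sR}{Y_s}\Big)ds
+\one_{\{U\le\tau,\,U<\chi\}}W(t+U,X_U,j)\Big].
\end{equation}
Taking $U=r$ gives $(i)$.

For $(ii)$, take $t=0$ and $U:=1\wedge\inf\{s:|\log Y_s|\ge\rho\}$. Up to time $U$,
the pair $(s,X_s)$ stays in the box. On $\{U\le\tau,\,U<\chi\}$ we have
$\tau'+\rho^{-2}(\log Y_{\tau'})^2\ge1$. Before $\tau'$, the drift of $(\log Y)^2$
is at most $4\rho^2$, so this event has probability at most $5\E_j[\tau']$. The
expectation in \eqref{dpp} is thus at most
$-c\,\E_j[\tau']+(c/5)\,5\,\E_j[\tau']=0$.
\end{proof}

Next we encode a CNF formula $\varphi$ in the variables $d_0,\ldots,d_{n-1}$. A
clause $\mathcal C$ is a nonempty set of pairs $(l,v)$, with distinct indices $l$
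and $v\in\{0,1\}$. It is satisfied if $d_l=v$ for some $(l,v)\in\mathcal C$. Let
$|\varphi|\ge0$ be the number of clauses, let $\#\varphi$ be the number of
satisfying assignments, and put
\[
N:=3n+|\varphi|+4 .
\]
For $\theta\in[0,1]$, let $z_l(\theta)\in[0,1/2]$ be the distance from $2^l\theta$
to the nearest integer, and let $d_l(\theta)$ be the parity of that integer. Ties
may be broken arbitrarily. We call \emph{cells} the $2^n$ open dyadic intervals of
length $2^{-n}$ in $[0,1]$. On a cell, $d_0$ is the first binary digit of $\theta$,
and $d_l$ is the sum modulo $2$ of its digits of ranks $l$ and $l+1$ for $1\le l<n$.
Hence $(d_0,\ldots,d_{n-1})$ puts the cells in bijection with the assignments. Let
$\viol(\theta)$ be the number of clauses violated at $\theta$, and define
\begin{equation}\label{defF}
F:=\frac1{16}-z_n^2+z_n(1-z_n)\,\viol .
\end{equation}
Then $F\ge1/16$ at the endpoints of all cells and on the unsatisfying cells, whereas
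$F=1/16-z_n^2$ on the satisfying cells. Finally, let
\[
g_0(\theta):=1,\qquad g_1(\theta):=1+\theta,\qquad g_2(\theta):=1+\theta^2/3,\qquad
\bar g:=(g_0+g_1+g_2)/3 .
\]

\begin{lemma}\label{circuit}
From $\varphi$ one can compute in polynomial time rational numbers
$\lambda\in[6^{-n}/(3N),1]$, $b_{k,i}\in[-4,4]$ and $p_{k,k'}\ge0$, with
$\pi_k:=1-\sum_{k'<k}p_{k,k'}\ge1/(N+1)$, such that the functions
\begin{equation}\label{net}
F_k:=\sum_{i=0}^2b_{k,i}\,g_i+\sum_{k'<k}p_{k,k'}F_{k'}^+,\qquad k=1,\ldots,N,
\end{equation}
satisfy $F_N=\lambda F$ on $[0,1]$.
\end{lemma}

\begin{proof}
By a \emph{gate} we mean the positive part of a polynomial of degree at most two
plus a nonnegative combination of earlier gates. For $0\le l\le n$ and $v=0,1$, put
\[
\Phi_l:=2^{-l}z_l(1-z_l),\qquad\Psi_l:=2^{-l}\big(\tfrac14-z_l^2\big),\qquad
\Psi_l^v:=\Psi_l\one_{\{d_l=v\}} .
\]
We have $\Phi_0=(\theta-\theta^2)^+$, $\Psi_0^0=(\frac14-\theta^2)^+$ and
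$\Psi_0^1=(\frac14-(1-\theta)^2)^+$. If $z_l<1/4$, then $z_{l+1}=2z_l$ and
$d_{l+1}=0$. If $z_l>1/4$, then $z_{l+1}=1-2z_l$ and $d_{l+1}=1$. Substituting, we
find
\begin{align}
\Phi_{l+1}&=\Phi_l+\Psi_l^0+\Psi_l^1-2^{-l-2},\label{rec1}\\
\Psi_{l+1}^0&=\big(2\Psi_l^0+2\Psi_l^1-3\cdot2^{-l-3}\big)^+,\qquad
\Psi_{l+1}^1=\big(2\Phi_l-3\cdot2^{-l-3}\big)^+.\label{rec2}
\end{align}
As $\Phi_{l+1}\ge0$, the $3(n+1)$ functions $\Phi_l,\Psi_l^0,\Psi_l^1$ are gates.

We claim that $\Psi_l\ge\Phi_n$ for $l<n$. Let $y\le2^{-l-1}$ be the distance from
$\theta$ to the odd multiples of $2^{-l-1}$, and let $y'\le y$ be its distance to
the multiples of $2^{-n}$. Then
\[
\Phi_n=y'(1-2^ny')\le y'(1-2^ly')\le y(1-2^ly)=\Psi_l .
\]
It follows that, for each clause $\mathcal C$,
\[
u_{\mathcal C}:=\Big(\Phi_n-\sum_{(l,v)\in\mathcal C}\Psi_l^v\Big)^+
=\Phi_n\one_{\{\mathcal C\text{ is violated}\}} .
\]
Summing \eqref{rec1} over $l<n$ shows that the subtracted terms all occur in
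$\Phi_n$, so that
\[
u_{\mathcal C}=\Big(\Phi_0+\sum_{l<n,\ (l,v)\notin\mathcal C}\Psi_l^v-\frac{1-2^{-n}}2\Big)^+
\]
is a gate. The last gate is the positive part of
\[
\Psi_n^0+\Psi_n^1+\sum_{\mathcal C}u_{\mathcal C}-3\cdot2^{-n-4}=2^{-n}F .
\]

It remains to normalize. Number these $N$ gates in the above order, and let
$\omega_{k,k'}\in\{0,1,2\}$ be the weight of gate $k'$ in gate $k$. Put $\gamma_k:=1$
for the first three gates, and $\gamma_k:=\sum_{k'}\omega_{k,k'}\gamma_{k'}$ for the
others. By \eqref{rec1}--\eqref{rec2}, the three gates of level $l$ have total
$\gamma$ equal to $3^{l+1}$, of which $3^l$ comes from $\Phi_l$. A clause gate has
$\gamma$ no larger than that of $\Phi_n$. Hence $\gamma_N\le(|\varphi|+2)3^n$.

Divide gate $k$ by $\Gamma_k:=(1+1/N)^k\gamma_k\ge1$. The new weights
$p_{k,k'}:=\omega_{k,k'}\Gamma_{k'}/\Gamma_k$ have sum at most $N/(N+1)$, and we take
$\lambda:=2^{-n}/\Gamma_N$. The bound on $b_{k,i}$ follows by writing each of the
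above polynomials in the basis $g_0,g_1,g_2$.
\end{proof}

We now attach a model to $\varphi$. Let $K$ be a sufficiently large absolute integer
constant, and put
\begin{equation}\label{param}
\eta:=12^{-n}N^{-K},\qquad T:=16(K+2)N,\qquad\text{so that}\quad
e^{-T/16}\le e^{-N}\eta .
\end{equation}
The notation $O^*(y)$ stands for a quantity bounded in absolute value by $N^Cy$,
where the absolute constant $C$ does not depend on $K$. There are $4N+3$ regimes.
\begin{itemize}
\item The \emph{terminal} regimes $\partial_0,\partial_1,\partial_2$ are absorbing,
with $(\mu,\sigma)$ equal to $(-\frac12,\eta)$, $(-\frac12,1)$ and $(-\frac32,1)$
respectively.
\item The \emph{inner} regimes are $k$ and $(k,i)$, for $1\le k\le N$ and $i=0,1,2$.
They have $\sigma=\eta$ and $\mu=\eta\nu$, where
\[
\nu(k):=-12,\qquad\nu(k,i):=3(b_{k,i}+4)/\pi_k\in[0,24(N+1)] .
\]
\item From $k$ the chain jumps to $k'<k$ at rate $p_{k,k'}$, and to each $(k,i)$ at
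rate $\pi_k/3$. From $(k,i)$ it jumps to $\partial_i$ at rate $1$.
\end{itemize}
This model is bounded and can be computed from $\varphi$ in polynomial time. Every
inner regime is left at rate $1$.

We let $Y$ run beyond $T$ and put $S:=\sup_{s\ge0}Y_s$. Starting from $\partial_i$,
this supremum is a variable $M_i$ with $\P(M_i>y)=y^{-\alpha_i}$ for $y\ge1$. Here
$\alpha_i=1-2\mu/\sigma^2$ takes the values $1+\eta^{-2}$, $2$ and $4$. Therefore
$\E[M_i]\le2$, and
\begin{equation}\label{pareto}
\E[x\vee M_i]=x+\frac{x^{1-\alpha_i}}{\alpha_i-1}=x\,g_i(x^{-2})+O(\eta^2),\qquad x\ge1 .
\end{equation}
The next lemma shows that the model evaluates \eqref{net}. Put $w_k:=F_k^+$ and
$w_{(k,i)}:=\nu(k,i)g_i$.

\begin{lemma}\label{simul}
Let $t\le T/2$, $x\ge1$ and $\theta:=x^{-2}$. For every inner regime $j$ and every
$k\le N$,
\begin{align}
W(t,x,j)&=\eta x\,w_j(\theta)+O^*(\eta^2x),\label{Wexp}\\
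G(t,x,k)&=\E_k[x\vee S]+O^*(\eta^2)=x\,\bar g(\theta)+O^*(\eta x).\label{Gexp}
\end{align}
\end{lemma}

\begin{proof}
Start from an inner regime, with $a=x$. Let $\zeta$ be the entrance time into the
terminal regimes, and define $\iota$ by $\beta_\zeta=\partial_\iota$. Starting from a
regime $k$, the index $\iota$ is uniform on $\{0,1,2\}$. Put
\[
\Delta:=\sup_{s\le\zeta}|\log Y_s|,\qquad M:=\sup_{s\ge\zeta}Y_s/Y_\zeta .
\]
Given $\F_\zeta$, the variable $M$ has the law of $M_\iota$. Moreover,
\begin{equation}\label{sandwich}
S=\hat Y_\zeta\vee(Y_\zeta M),\qquad
e^{-\Delta}(x\vee M)\le x\vee S\le e^\Delta(x\vee M).
\end{equation}

The time $\zeta$ is independent of $B$ and is dominated by a sum of $N+1$
independent standard exponential variables. Also
$\Delta\le\eta(25(N+1)\zeta+\sup_{s\le\zeta}|B_s|)$. For large $K$ this gives
$\E[e^{8\Delta}]=O(1)$ and $\E[(\zeta+\Delta/\eta)^8]=O^*(1)$. Using
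$\E[e^{\zeta/2}]\le2^{N+1}$, $r\ge T/2$ and \eqref{param} as well, we obtain
\begin{equation}\label{moments}
\E\big[(1+\zeta+\Delta/\eta)^4e^{4\Delta}\big]=O^*(1),\qquad
\E\big[e^{(\zeta-r)/2}\big]\le\eta^4 .
\end{equation}
Since the terminal drifts are at most $-1/2$ and $\E[M_i]\le2$,
\begin{equation}\label{tail}
0\le\E[x\vee S-R\mid\F_\zeta]\le\E\Big[\sup_{s\ge r}Y_s\,\Big|\,\F_\zeta\Big]
\le2e^\Delta e^{-(r-\zeta)^+/2}\le2e^\Delta e^{(\zeta-r)/4}.
\end{equation}
Relations \eqref{pareto} and \eqref{sandwich}--\eqref{tail} imply \eqref{Gexp}.

The integrand in Lemma~\ref{identity} is negative after $\zeta$. Hence
\[
W(t,x,j)=\sup_{\tau\le\zeta\wedge r}\E_j\int_0^\tau
\big(\eta\nu(\beta_s)-\eta^2I_s\big)\frac R{Y_s}\,ds .
\]
For $s\le\zeta$ we have
\[
\Big|\frac R{Y_s}-x\vee M\Big|\le e^\Delta(x\vee S-R)+2\Delta e^{2\Delta}(x\vee M).
\]
We condition on $\F_\zeta$ and use \eqref{moments}, \eqref{tail} and the
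Cauchy--Schwarz inequality. At a cost $O^*(\eta^2x)$, uniformly in $\tau$, we may
drop the term $\eta^2I_s$ and replace $R/Y_s$ by $x\vee M$, and then by
$xg_\iota(\theta)$ thanks to \eqref{pareto}. The constraint $\tau\le r$ can be removed
at the same cost, because $\E[\zeta\one_{\{\zeta>r\}}]=O^*(\eta^2)$. Thus
\[
W(t,x,j)=\eta x\sup_{\tau\le\zeta}\E_j\int_0^\tau
\nu(\beta_s)\,\E[g_\iota(\theta)\mid\F_s]\,ds+O^*(\eta^2x).
\]

The last supremum is a stopping problem for an acyclic chain with unit exit rates.
Its running reward is $\nu(k,i)g_i\ge0$ in regime $(k,i)$, and $-12\bar g$ in regime
$k$. By conditioning on the first jump, its value in a regime is the positive part
of the running reward plus the mean value after that jump. This gives $w_{(k,i)}$ in
regime $(k,i)$. By induction on $k$ it gives $F_k^+$ in regime $k$, since
\begin{equation}\label{balance}
-12\bar g+\sum_{i=0}^2\frac{\pi_k}3\nu(k,i)g_i+\sum_{k'<k}p_{k,k'}F_{k'}^+=F_k .
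\end{equation}
This proves \eqref{Wexp}.
\end{proof}

We can now prove Theorem~\ref{set}. By Lemma~\ref{simul} and \eqref{balance}, for
$t\le1$,
\begin{equation}\label{output}
W(t,x,N)=\eta\lambda xF^+(x^{-2})+O^*(\eta^2x),\qquad
f_N(t,x)=\eta\lambda xF(x^{-2})+O^*(\eta^2x).
\end{equation}
Since $\eta/\lambda\le3N^{1-K}$, the error terms are at most $\eta\lambda x/1000$
when $K$ is large. We draw two consequences.
\begin{itemize}
\item[(a)] If $a^{-2}$ is an endpoint of a cell or lies in an unsatisfying cell, then
$F(a^{-2})\ge1/16$, hence $(0,a,N)\notin D$.
\item[(b)] If $a^{-2}$ is the midpoint of a satisfying cell, then $(0,a,N)\in D$.
Indeed, take $\rho:=2^{-n}/64$ in Lemma~\ref{local}$(ii)$. On the box we have
$|x^{-2}-a^{-2}|\le e^{4\rho}-1\le2^{-n}/8$, so that $z_n(x^{-2})\ge3/8$ and
$F(x^{-2})\le-5/64$. By \eqref{output}, the lemma applies with $c:=\eta\lambda a/20$.
\end{itemize}
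If $\varphi$ has no clauses, there are $4N+3=12n+19$ regimes and all cells are
satisfying. The $2^n$ points given by (b) are separated by points given by (a), which
proves $(i)$.

For $(ii)$, add to a given formula a new variable, placed first, together with the
clause $d_0=1$. All satisfying cells then lie in $(1/2,1)$. If the formula is
satisfiable, (b) gives $b_D(0,N)<\sqrt2$. Otherwise (a) gives $b_D(0,N)=\infty$.
\hfill$\square$

\section{Proof of Theorem~\ref{value}}\label{s4}

We add to the model of Section~\ref{s3} a regime $j_1$ with $\mu(j_1)=\sigma(j_1)=1$,
from which the chain jumps to $N$ at rate $3$. Its role is to integrate $F^+$ over
$[0,1]$. Put
\begin{equation}\label{kappa}
\kappa:=\frac{\eta\lambda2^{-n}}{16}\ge\frac{N^{K-1}}{48}\,\eta^2 .
\end{equation}

\begin{lemma}\label{count}
From $\varphi$ one can compute in polynomial time rational numbers $A_V$ and $A_G$
such that, for $t\le T/4$,
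\[
V(t,1,j_1)=A_V-\kappa\,\#\varphi+O^*(\eta^2),\qquad G(t,1,j_1)=A_G+O^*(\eta^2).
\]
In addition, $\E_{j_1}[S]\le6$.
\end{lemma}

\begin{proof}
Let $\chi$ be the exit time from $j_1$. Before $\chi$ we have $\log Y_s=B_s+s/2$, and
the equation $p/2+p^2/2=3$ has roots $2$ and $-3$. By the Wiener--Hopf factorization
\cite[Chapter~6]{Kyp}, the variables $\hat Y_\chi$ and $X_\chi=\hat Y_\chi/Y_\chi$ are
independent, with
\[
\P(\hat Y_\chi>y)=y^{-2},\qquad\P(X_\chi>y)=y^{-3},\qquad y\ge1 .
\]
For large $K$, \eqref{sandwich} and \eqref{moments} give $\E_N[S]\le3$. Hence
$\E_{j_1}[S]\le6$, and $V(\cdot,x,N)\le G(\cdot,x,N)\le3x$.

By Lemma~\ref{identity} it is optimal to wait until $\chi':=\chi\wedge r$. Therefore
\[
V(t,1,j_1)=\E_{j_1}[V(t+\chi',X_{\chi'},\beta_{\chi'})],\qquad
G(t,1,j_1)=\E_{j_1}[Y_{\chi'}G(t+\chi',X_{\chi'},\beta_{\chi'})].
\]
For the geometric Brownian motion of regime $j_1$, Doob's inequality and time
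reversal give $\E[X_s+\hat Y_s]\le4e^{3s/2}$. So the event $\{\chi>T/4\}$ contributes
$O(e^{-3T/8})=O(\eta^2)$ to these expectations, and likewise to those below. On its
complement Lemma~\ref{simul} applies, and we get
\begin{align*}
V(t,1,j_1)&=\E_N[h_1(S)]-\eta\lambda\,\E[X_\chi F^+(X_\chi^{-2})]+O^*(\eta^2),\\
G(t,1,j_1)&=\E_N[h_2(S)]+O^*(\eta^2).
\end{align*}
Here, for $y\ge1$,
\[
h_1(y):=\E[X_\chi\vee y]=y+\frac{y^{-2}}2,\qquad
h_2(y):=\E[\hat Y_\chi]\,\E\Big[1\vee\frac y{X_\chi}\Big]=\frac{3y+y^{-3}}2 .
\]

The change of variable $\theta=x^{-2}$ gives
$\E[X_\chi F^+(X_\chi^{-2})]=\frac32\int_0^1F^+(\theta)\,d\theta$. On each cell, $z_n$
is uniformly distributed over $[0,1/2]$, and a clause $\mathcal C$ is violated on a
fraction $2^{-|\mathcal C|}$ of the cells. Furthermore, $F^+-F$ equals
$(z_n^2-1/16)^+$ on satisfying cells and vanishes elsewhere. By \eqref{defF},
\[
\int_0^1F^+(\theta)\,d\theta
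=-\frac1{48}+\frac16\sum_{\mathcal C}2^{-|\mathcal C|}+\frac{2^{-n}}{24}\,\#\varphi .
\]
The last term produces $-\kappa\,\#\varphi$, and the other two are explicit.

It remains to compute $\E_N[h(S)]$ for $h=h_1,h_2$. Extend $h$ to $(0,1]$ by the
constant $h(1)$. As $h'(1)=0$, the function $z\mapsto h(e^z)$ is nondecreasing and
$C^1$, with second derivative between $0$ and $6e^z$. With the notation of
\eqref{sandwich},
\begin{gather*}
0\le h(S)-h(Y_\zeta M)\le h(\hat Y_\zeta)-h(1)\le3\Delta^2e^\Delta,\\
|h(Y_\zeta M)-h(M)-Mh'(M)\log Y_\zeta|\le3M\Delta^2e^\Delta .
\end{gather*}
Conditioning on $\F_\zeta$ and using \eqref{moments}, we find
\[
\E_N[h(S)]=\sum_{i=0}^2\Big(\frac13\E[h(M_i)]
+\E[M_ih'(M_i)]\,\E_N[\one_{\{\iota=i\}}\log Y_\zeta]\Big)+O^*(\eta^2).
\]
The moments $\E[M_i^l]=\alpha_i/(\alpha_i-l)$, $l=1,-2,-3$, are rational. Since $B$ is
independent of $\beta$,
\[
\E_N[\one_{\{\iota=i\}}\log Y_\zeta]
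=\E_N\Big[\one_{\{\iota=i\}}\int_0^\zeta\Big(\eta\nu(\beta_s)-\frac{\eta^2}2\Big)ds\Big].
\]
This is obtained exactly from the first-jump equations of the chain, which form a
triangular linear system with rational coefficients.
\end{proof}

We turn to the three parts of the theorem.

\medskip\noindent
$(i)$ By \eqref{kappa}, the error terms in Lemma~\ref{count} are at most $\kappa/8$ for
large $K$. Hence an approximation of $V(0,1,j_1)$ within $\kappa/8$ determines the
integer $\#\varphi$. As $V(0,1,j_1)\le6$, an absolute or relative error
\[
\varepsilon:=144^{-n}N^{-K-1}/2304\le\kappa/48
\]
is sufficient. We have $\log(1/\varepsilon)=O(N)$, and computing $\#\varphi$ is
\#P-hard.

\medskip\noindent
$(ii)$ For a $k$-CNF formula without repeated clauses, $N$ and $\ell$ are polynomial in
$n$ for each fixed $k$. An algorithm with running time $\ell^{O(1)}\varepsilon^{-1/8}$
would therefore decide satisfiability in time $144^{n/8}$ times a polynomial in $n$.
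Since $144^{1/8}<2^{0.9}$, this contradicts SETH.

\medskip\noindent
$(iii)$ Given $\varphi$ and an integer $J\in[0,2^n]$, deciding whether $\#\varphi\le J$
is PP-complete. Put
\[
A:=A_G-A_V+\kappa(J+\tfrac12),\qquad\vartheta:=\kappa(\#\varphi-J-\tfrac12).
\]
Then $|\vartheta|\ge\kappa/2$ and $W(t,1,j_1)=A+\vartheta+O^*(\eta^2)$ for $t\le T/4$.
In particular $|A|\le7$. Add a regime $j_2$ with $\mu(j_2):=-\eta^2A$ and
$\sigma(j_2):=\eta^2$, from which the chain jumps to $j_1$ at rate $\eta^2$ and to
$\partial_0$ at rate $1-\eta^2$. Only $A$, and not $\vartheta$, is needed to write down
this model.

Let $\chi$ be the exit time from $j_2$ and let $\Delta':=\sup_{s\le\chi}|\log Y_s|$. We
have $\E[(e^{2\Delta'}-1)^2]=O(\eta^4)$. Together with $\E[M_0]=1+\eta^2$ and
$\E_{j_1}[S]\le6$, this gives $\E_{j_2}[S]=1+O(\eta^2)$, so that
\[
G(t,x,j_2)=x+O(\eta^2).
\]
Next, $V(t,\cdot,j_1)$ and $G(t,\cdot,j_1)$ both increase by an amount in $[0,6(x-1)]$
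between $1$ and $x$, because $\hat Y_r\le x\vee\hat Y_r\le x\hat Y_r$. Since
$W(\cdot,\cdot,\partial_0)=0$, it follows that
\begin{equation}\label{fj2}
\eta^{-2}f_{j_2}(t,x)=W(t,x,j_1)-A\,G(t,x,j_2)
=\vartheta+O^*\big(\eta^2+(x-1)+x\one_{\{t>T/4\}}\big).
\end{equation}

Consider the box of Lemma~\ref{local}$(ii)$ with $a=1$ and $\rho:=7\eta^2$. Starting
from a point $(t,x)$ of this box, we have $1\le X_s\le xe^{2\Delta'}$ for $s\le\chi$.
By \eqref{param},
\[
\E\int_0^\chi\big(X_s-1+X_s\one_{\{t+s>T/4\}}\big)ds=O(\eta^2),\qquad
\E[\chi\wedge r]=1-O(\eta^2).
\]
Thus Lemma~\ref{local}$(i)$, \eqref{fj2} and $W\ge0$ show that, on the box,
\[
f_{j_2}=\eta^2\vartheta+O^*(\eta^4),\qquad
W(\cdot,\cdot,j_2)=\eta^2\vartheta^++O^*(\eta^4).
\]
By \eqref{kappa}, the error terms are at most $\eta^2\kappa/20$ for large $K$. If
$\#\varphi>J$, we obtain $W(0,1,j_2)>0$. If $\#\varphi\le J$, then
Lemma~\ref{local}$(ii)$ applies with $c:=\eta^2\kappa/4$ and gives $W(0,1,j_2)=0$.
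Hence $V(0,1,j_2)=G(0,1,j_2)$ if and only if $\#\varphi\le J$. \hfill$\square$

\section{Proof of Theorem~\ref{upper}}\label{s5}

In this section $C$ denotes absolute constants. We may assume that $1/\varepsilon$ is
an integer larger than $20$. Take $L$ time steps of length $\delta:=T/L$, and the mesh
$h:=\varepsilon/L$. Let $\xi_k$ be the Euler increment
\[
\big(\mu(\beta_{k\delta})-\sigma^2(\beta_{k\delta})/2\big)\delta
+\sigma(\beta_{k\delta})\big(B_{(k+1)\delta}-B_{k\delta}\big),
\]
rounded down to $h\mathbb Z$ and then projected onto $[-1,1]$. Put
$Z_k:=\xi_0+\cdots+\xi_{k-1}$, and choose $z\in h\mathbb Z_+$ with $|z-\log a|\le h$.
Define
\[
H_k:=\exp\Big(z\vee\max_{l\le L}Z_l-Z_k\Big),\qquad
\tilde V:=\inf_{\tilde\tau}\E_j[H_{\tilde\tau}],
\]
where $\tilde\tau\le L$ ranges over the stopping times of $(\F_{k\delta})_k$.

\medskip\noindent
$(i)$ We first compare $\tilde V$ with $V(0,a,j)$. Consider the event
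\[
\Omega_0:=\big\{|\log Y_s-Z_{\lceil s/\delta\rceil}|\le3\varepsilon
\text{ for all }s\le T\big\}.
\]
The number of jumps of $\beta$ on $[0,T]$ is dominated by a Poisson variable of mean
$3T$, so it exceeds $\sqrt L$ with probability at most $e^{6T-\sqrt L}$. Fix a path of
$\beta$ with at most $\sqrt L$ jumps. The error of the unrounded Euler scheme is then a
drift of size at most $15T/\sqrt L$, plus a Gaussian martingale of variance at most
$9T/\sqrt L$. The increments of $\log Y$ within one step satisfy the same bounds.

If the Euler error and these increments all stay below $\varepsilon$, the projection is
never active and the rounding adds at most $Lh=\varepsilon$, so that $\Omega_0$ holds.
For $\sqrt L\ge30T/\varepsilon$, the Gaussian maximal inequality gives
\begin{equation}\label{bad}
\P(\Omega_0^c)\le e^{6T-\sqrt L}+CL\exp\big(-\varepsilon^2\sqrt L/(CT)\big).
\end{equation}

On $\Omega_0$, the ratio of $R/Y_s$ to $H_{\lceil s/\delta\rceil}$ lies in
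$[e^{-7\varepsilon},e^{7\varepsilon}]$ for all $s$. The variables $\sup_sR/Y_s$ and
$\max_kH_k$ have second moments at most $a^2e^{CT}$. For the latter, this follows from
$\E[e^{\pm8\xi_k}\mid\F_{k\delta}]\le e^{C(\delta+h)}$ and the maximal inequality for
supermartingales. Also $V(0,a,j)\ge a/\E_j[\hat Y_T]\ge ae^{-CT}$ by Jensen's
inequality. We round stopping times up to the grid and apply the Cauchy--Schwarz
inequality on $\Omega_0^c$, which yields
\[
\Big|\frac{\tilde V}{V(0,a,j)}-1\Big|\le C\varepsilon+e^{CT}\,\P(\Omega_0^c)^{1/2}.
\]
By \eqref{bad}, the right-hand side is $O(\varepsilon)$ if $L$ is a large enough
constant multiple of $(T/\varepsilon)^6$.

\medskip\noindent
$(ii)$ We now compute $\tilde V$. The drawdown $z\vee\max_{l\le k}Z_l-Z_k$ moves from
$y$ to $(y-\xi_k)^+$. Together with $\beta_{k\delta}$, it is a Markov chain for
$(\F_{k\delta})_k$. Hence $\tilde V=\tilde V_0(z,j)$, where
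$\tilde G_L(y,i)=\tilde V_L(y,i)=e^y$ and
\begin{align*}
\tilde G_k(y,i)&=\E_i\big[e^{\xi_0}\,\tilde G_{k+1}\big((y-\xi_0)^+,\beta_\delta\big)\big],\\
\tilde V_k(y,i)&=\tilde G_k(y,i)\wedge
\E_i\big[\tilde V_{k+1}\big((y-\xi_0)^+,\beta_\delta\big)\big].
\end{align*}
At step $k$, only the values $y\in h\mathbb Z\cap[0,z+k]$ are needed, so the number of
operations is polynomial.

Given $\beta_0$, the variables $\xi_0$ and $\beta_\delta$ are independent. The weights
in the recursion are thus products of exponentials, entries of $e^{\delta Q}$, and
Gaussian probabilities of intervals with rational data. Each of them can be computed to
any number of bits in time polynomial in that number and in the length of the data. All
values are at most $e^{z+L}$, and each step amplifies earlier errors by a bounded
factor, so polynomially many bits suffice. Replacing $\varepsilon$ by $\varepsilon/C$
completes the proof. \hfill$\square$

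\end{document}
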